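\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\phat}{\hat{p}}
\newcommand{\what}{\hat{w}}
\newcommand{\vth}{\vartheta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Minimax properties of communication-free parallel Bayesian estimators in correctly specified models:\\ an error plateau and a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
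\maketitle

\begin{abstract}
In this article we determine how accurately a full dataset posterior can be rebuilt from $n$ samples of each of $M$ subset posteriors. The subsets are independent observations from a correctly specified model, which is unknown to the combining procedure and has a $q$ times differentiable log-likelihood in $d$ parameters. On a compact parameter space we find the minimax total variation error for all $M$ and $n$, up to constants. For $n^{2/(2q+d)}\le M\le n^{2/d}$ its order does not depend on $M$, and it tends to zero exactly when $n/M^{d/(2q)}\to\infty$. No method achieves this for arbitrary smooth factors. The optimal estimator multiplies ordinary spline estimators, each corrected at a single point. For strongly log-concave likelihoods on $\R^d$, with subsets of any size, we find the exact exponent of the error. The machines that never sample near the true parameter contribute one more term, $\sqrt M/n$, so about $\sqrt M$ samples per machine are necessary however large $q$ is.
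\end{abstract}

{\bf Keywords:} spline density estimation, minimax rates, subset posteriors, parallel algorithms.

\vspace{6pt}

{\bf Mathematics Subject Classification:} 62G07, 62G20, 62C20, 62F15, 68W10.

\section{Introduction}

When a dataset is held in pieces that cannot be brought together, Bayesian inference has to be assembled from computations on the pieces. In the communication-free approach, machine $m$ holds a subset $x_m$ with likelihood $L(\theta;x_m)$ and reports $n$ samples from its own posterior. With a flat prior, the full dataset posterior is
\begin{equation}\label{product}
p(\theta)\propto\prod_{m=1}^M p_m(\theta),\qquad\text{where}\quad p_m(\theta)\propto L(\theta;x_m),\quad \theta\in\Theta\subset\R^d ,
\end{equation}
and it must be estimated from the reported samples. The value of the approach depends on how large $n$ has to be when $M$ is large.

Averaging the samples, as in Scott et al.\ \cite{Scott}, is justified when the $p_m$ are close to Gaussian. For general shapes, Neiswanger et al.\ \cite{NWX} multiply kernel estimators of the $p_m$ and bound the error of the unnormalized product. Miroshnikov and Savelev \cite{MS} treat the normalized product. Our starting point is the work of Kotsiopoulos et al.\ \cite{KMC}, who multiply the logspline estimators of Stone \cite{Stone}. For $d=1$ and positive $C^q$ densities on an interval, they bound the root mean integrated squared error by $O(Mn^{-q/(2q+1)})$, with a constant that depends on $p_1,\dots,p_M$. Their extension to $d>1$ requires independent parameters.

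These bounds concern fixed $M$. Bardenet et al.\ \cite[Section 3]{BDH} name poor scaling in $M$ and the nearly disjoint supports of the $p_m$ among the main obstacles to the approach. De Souza et al.\ \cite{deSouza} document failures caused by unsampled tails. The total variation bounds of Wang et al.\ \cite{PART} for partition trees contain factors $C^M$ or $C^{\log_2M}$, with $C$ depending on the posteriors. The recent rate of Carlotti et al.\ \cite{PMC} is for one posterior expectation and a fixed number of factors. Fusion algorithms \cite{Fusion} have a scaling theory in $M$, but they need evaluations of the subset densities as well as samples.

The nonparametric analyses above treat the $p_m$ as arbitrary smooth densities. Posteriors are more special than that. If $x_m$ has density $L(\theta;\cdot)$ with respect to a measure $\mu$, then
\begin{equation}\label{identity}
\EE_\theta\,\frac{p_m(u)}{p_m(\theta)}=\int L(u;x)\,d\mu(x)=1\qquad\text{for all }u,\theta\in\Theta .
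\end{equation}
However rough the individual posteriors are, this average is constant in $u$, and a linear smoother reproduces it without bias. We show that \eqref{identity} changes the minimax rate, and we find the new rate. It involves the three quantities
\begin{equation}\label{rates}
\eps_1=\min\Big\{\sqrt M\,n^{-\frac{q}{2q+d}},\ n^{-\frac{q-1}{2q+d}}\Big\},\qquad
\eps_2=\sqrt M\,(Mn)^{-\frac{q}{2q+d}},\qquad
\eps_3=\frac{\sqrt M}{n}.
\end{equation}
Our results, for any $d\ge1$ and any integer $q\ge2$, are the following.

\begin{itemize}
\item On a cube, the minimax total variation error is of order $\min\{1,\eps_1+\eps_2\}$, with constants free of $M$ and $n$ and no logarithmic factors; see Theorem \ref{thm:compact}. Over the whole range $n^{2/(2q+d)}\le M\le n^{2/d}$, adding machines does not change the order of the error.

\item For $d=1$ and cubic splines, the posterior can therefore be recovered if and only if $M=o(n^8)$. The bound of \cite{KMC}, even with its constant held fixed, is small only for $M=o(n^{4/9})$. For arbitrary smooth factors every method fails once $M\ge n^2$; see Remark \ref{rem:arbitrary}.

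\item For strongly log-concave likelihoods on $\R^d$, the error is $M^{o(1)}\min\{1,\eps_1+\eps_2+\eps_3\}$ when $n$ is a power of $M$; see Theorem \ref{thm:concave}. The term $\eps_3$ is the price of the unsampled tails. The critical number of samples per machine is $M^{\max\{1/2,\,d/(2q)\}+o(1)}$.
\end{itemize}

Several ingredients are borrowed. Identity \eqref{identity} is classical and underlies the Chapman--Robbins inequality \cite{CR}. McLeish and Small \cite{McLS} use products of linearized likelihood ratios in another setting. Our nearest-neighbor weights follow Berrett et al.\ \cite{BSY}, and our sample splitting follows Schick \cite{Schick}. Lemma \ref{lem:postB} is of the type found in \cite{IH}. The lower bounds use the methods of Le Cam and Assouad \cite{Tsybakov}, and moment matching \cite{LNS,CaiLow}.

Section \ref{sec:prelim} treats the estimators used on one machine. Section \ref{sec:est} gives the hypotheses and the parallel estimator. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:examples} contains examples, and the Appendix collects three elementary inequalities.

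\section{Preliminaries}\label{sec:prelim}

Let $I=[-\frac12,\frac12]^d$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, $q$, the constants $a,A$ of Section \ref{sec:est} and fixed exponents, such as the order of a moment. They never depend on $M$, $n$ or the model. For a random variable, $\|X\|_r=(\EE|X|^r)^{1/r}$. The norms $\|\cdot\|_\infty$, $\|\cdot\|_{C^i}$ and the Lipschitz constant $\Lip$ are taken over $I$.

In this section $p_m$ is a fixed density on $\R^d$ whose restriction to $I$ is positive and $C^q$, and $\theta_1,\dots,\theta_n$ are independent samples from it. We write
\begin{equation}\label{local}
\omega=\int_Ip_m,\qquad f=p_m/\omega\ \text{ on }I,\qquad \Xi=\|f\|_{C^q}+\|1/f\|_\infty .
\end{equation}
Since $\Xi\ge2$, constant factors can be absorbed into $\Xi^C$.

\subsection{Linear spline estimators}

Divide $I$ into $J^d$ cubic cells of side $H=1/J$. Let $B_j$ be the tensor product B-splines of order $q$ for this partition, with $q$-fold boundary knots \cite{deBoor}. They are nonnegative and sum to one. Their supports have diameter at most $CH$, and $\Lip(B_j)\le C/H$. Those that do not vanish on a given cell form a basis there for the polynomials of degree less than $q$ in each variable.

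For each $j$ pick a cell in the support of $B_j$. Let $B_j^*$ be the member of the $L^2$-dual basis on that cell that corresponds to $B_j$, extended by zero. Then $\int B_j^*B_i=\one\{i=j\}$ and $\int B_j^*=1$. Up to scaling only finitely many knot configurations occur, so $|B_j^*|\le CH^{-d}$. The operator $Qg=\sum_jB_j\int B_j^*g$ is local and reproduces polynomials of degree less than $q$. Subtracting a Taylor polynomial from $g$ gives
\begin{equation}\label{jackson}
\|Qg-g\|_\infty+H\,\Lip(Qg-g)\le CH^i\|g\|_{C^i},\qquad 2\le i\le q .
\end{equation}

\begin{definition}\label{def:spline}
With the usual choice $J=\lceil n^{1/(2q+d)}\rceil$, set
$\phat_m(\theta)=\sum_jB_j(\theta)\,\frac1n\sum_{i=1}^nB_j^*(\theta_i)$.
\end{definition}

\begin{lemma}\label{lem:spline}
Let $e=\phat_m-p_m$, let $\theta,\vth\in I$ and $\tau=\min\{1,|\theta-\vth|/H\}$. Then $\EE\phat_m=Qp_m$, and
\[
\|e(\theta)-e(\vth)\|_2\le\Xi^C\sqrt\omega\,H^q\tau,\qquad \|e(\theta)-e(\vth)\|_4\le\Xi^CH^q\tau .
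\]
\end{lemma}

\begin{proof}
By \eqref{jackson}, the mean of $e(\theta)-e(\vth)$ is at most $C\Xi\omega H^q\tau$ in absolute value. The difference $\phat_m(\theta)-\phat_m(\vth)$ is an average of $n$ independent variables, each bounded by $CH^{-d}\tau$ and nonzero with probability at most $C\Xi\omega H^d$. Its variance is thus at most $\Xi^C\omega\tau^2/(nH^d)$, and its fourth central moment is at most $\Xi^C\tau^4[(nH^d)^{-2}+(nH^d)^{-3}]$. Finally, $1/(nH^d)\le CH^{2q}$.
\end{proof}

\subsection{Estimators of the reciprocal density}

We also need an estimator of $1/p_m(\vth)$ whose bias is small even when few samples lie near $\vth$. For $\vth\in I$, the cubes $\vth+\rho(I-\vth)$, $0\le\rho\le1$, increase from $\{\vth\}$ to $I$. Let $V_j$ be the volume of the smallest one that contains $j$ samples, with $V_j=1$ if there is none. For an integer $k$, define weights $\alpha_1,\dots,\alpha_q$ by
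\begin{equation}\label{weights}
\sum_{l=1}^q\alpha_l\,\frac{\Gamma(lk+1+i/d)}{\Gamma(lk)\,k^{1+i/d}}=\one\{i=0\},\qquad i=0,\dots,q-1 .
\end{equation}
As $k\to\infty$ the matrix of this system tends to $(l^{1+i/d})$, a rescaled Vandermonde matrix. Hence there is $k_0\ge1$ such that the weights exist and satisfy $|\alpha_l|\le C$ for all $k\ge k_0$.

\begin{definition}\label{def:recip}
For $k_0\le k\le n/q$, set $\what_m(\vth)=\frac{n+1}{k}\sum_{l=1}^q\alpha_lV_{lk}$. Note that $|\what_m(\vth)|\le Cn$.
\end{definition}

\begin{lemma}\label{lem:recip}
For each fixed $r\ge1$, the variable $Y=\what_m(\vth)p_m(\vth)$ satisfies
\[
\|Y\|_r\le\Xi^C,\qquad\|Y-\EE Y\|_r\le\Xi^Ck^{-1/2},\qquad|\EE Y-1|\le\Xi^C\min\Big\{1,\frac{k}{n\omega}\Big\}^{q/d}.
\]
\end{lemma}

\begin{proof}
The cube with parameter $\rho$ has volume $\rho^d$ and $f$-mass $\rho^dg(\rho)$, where $g(\rho)=\int_If(\vth+\rho(u-\vth))\,du$. Let $v(t)$ be the volume of the cube with $f$-mass $t$, and put $v(t)=1$ for $t>1$. Since $f\ge1/\Xi$, the function $v$ is $\Xi$-Lipschitz, and $v(0)=0$.

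For the same reason $(\rho^dg)'\ge d\rho^{d-1}/\Xi$. So $\rho\mapsto\rho g(\rho)^{1/d}$ is a bijection of $[0,1]$ with derivative at least $\Xi^{-2}$. This map and its inverse $\rho(\cdot)$ have $C^q$ norms at most $\Xi^C$. For $t\le1$ we have $v(t)=t/g(\rho(t^{1/d}))$. Taylor's formula for $1/g(\rho(\cdot))$ gives
\begin{equation}\label{volume}
\Big|v(t)-\sum_{i=0}^{q-1}b_it^{1+i/d}\Big|\le\Xi^Ct^{1+q/d},\qquad b_0=\frac1{f(\vth)},\quad|b_i|\le\Xi^C ,
\end{equation}
and this inequality extends trivially to $t>1$.

The vector $(V_j)$ has the law of $(v(U_j/\omega))$, where $U_1<\dots<U_n$ are uniform order statistics. The beta distribution of $U_j$ gives
\[
\EE U_j^b=\frac{\Gamma(j+b)\,\Gamma(n+1)}{\Gamma(j)\,\Gamma(n+1+b)},\qquad\|U_j\|_r\le\frac{Cj}n,\qquad\|U_j-\EE U_j\|_r\le\frac{C\sqrt j}n .
\]
The first two assertions now follow from the Lipschitz property of $v$. For the third, insert \eqref{volume} into $\EE Y$. By \eqref{weights}, the term $i=0$ contributes $1$ and the terms $1\le i<q$ contribute $0$. The remainder is at most $\Xi^C(k/(n\omega))^{q/d}$. Also $|\EE Y-1|\le\Xi^C$ by the first assertion.
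\end{proof}

\section{Parallel anchored estimators}\label{sec:est}

A \emph{model} consists of a $\sigma$-finite measure space $(\mathcal X,\mu)$, a positive measurable likelihood $L(\theta;x)=e^{\ell(\theta;x)}$ that is $C^q$ in $\theta$, and a true parameter $\theta_0\in\Theta$. We always assume the following.

\begin{itemize}
\item[\bf(H0)] We have $\int L(\theta;x)\,d\mu(x)=1$ for all $\theta\in\Theta$. The subsets $x_1,\dots,x_M$, $M\ge2$, are independent with density $L(\theta_0;\cdot)$, and $p_m$, $p$ are given by \eqref{product}. Given the data, the samples $\theta_i^m\sim p_m$, $i\le n$, $m\le M$, are independent.
\end{itemize}

We consider two classes of models, defined by constants $a,A>0$.

\begin{itemize}
\item[\bf(H1)] $\Theta=I$. All partial derivatives of $\ell(\cdot;x)$ of orders $1,\dots,q$ are bounded by $A$, and
\[
K(\theta):=\EE[\ell(\theta_0;x_1)-\ell(\theta;x_1)]\ge a|\theta-\theta_0|^2,\qquad\theta\in I.
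\]
\item[\bf(H2)] $\Theta=\R^d$. All partial derivatives of $\ell(\cdot;x)$ of orders $2,\dots,q$ are bounded by $A$, and all eigenvalues of $-\nabla^2\ell(\theta;x)$ are at least $a$.
\end{itemize}

Hypothesis (H1) is a uniform version of the setting of \cite{KMC}, together with identifiability. It allows skewed and multimodal $p_m$. Hypothesis (H2) places no lower bound on $p_m(\theta_0)$. Neither requires the coordinates of $\theta$ to be independent.

\begin{definition}
For $i=1,2$, the minimax risk is
\[
\Risk_i(M,n)=\inf_{\phat}\ \sup\ \EE\,\TV(\phat,p),\qquad \TV(\phat,p)=\frac12\int|\phat-p|\,d\theta .
\]
The infimum is over all density-valued measurable functions of the samples $(\theta_i^m)$. The supremum is over all models satisfying (H0) and (H$i$). The expectation is over the data and the samples.
\end{definition}

We use total variation because it is unaffected by the shrinking scale of $p$ and controls the probability of every credible set.

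In constructing the estimator we let each machine supply three independent batches of $n$ samples. Replacing $n$ by $\lfloor n/3\rfloor$ changes the rates \eqref{rates} only by constants. Put $h=(Mn)^{-1/(2q+d)}$, so that
\begin{equation}\label{eps2}
\eps_2=\sqrt M\,h^q=(nh^d)^{-1/2}.
\end{equation}
Let $\phi$ be the vector of the functions $B_j^*-\one_I$ for a coarse partition with $J_0^d$ cells. The constant $J_0$ is chosen in Lemma \ref{lem:pilot}. Note that $\phi$ is bounded and supported in $I$, and that $\int\phi=0$.

\begin{definition}[Anchored estimator]\label{def:anchored}\
\begin{enumerate}
\item From the first batch of machine $m$, compute $\phat_m$ and the sample mean $\hat\phi_m$ of $\phi$.
\item Let $N_m$ be the number of samples of the second batch that lie in $I$. From the third batch compute $\what_m$ with $k=k_m:=k_0+\lceil h^dN_m\rceil$.
\item Split the machines into groups $\mathcal M_1,\mathcal M_2$ of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. For $i=1,2$, let the \emph{anchor} $\vth_i$ minimize $|\hat G_i|$ over the grid $\mathcal G=I\cap M^{-1/2}\mathbb Z^d$, where
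\[
\hat G_i(\theta)=\frac1{|\mathcal M_i|}\sum_{m\in\mathcal M_i}\what_m(\theta)\,\hat\phi_m .
\]
\item Put $\hat r_m(\theta,\vth)=1+\what_m(\vth)\big(\phat_m(\theta)-\phat_m(\vth)\big)$ and
\begin{equation}\label{anchored}
\phat(\theta)\propto\Big[\prod_{m\in\mathcal M_1}\hat r_m(\theta,\vth_2)\prod_{m\in\mathcal M_2}\hat r_m(\theta,\vth_1)\Big]_+,\qquad\theta\in I .
\end{equation}
\end{enumerate}
The requirement $k_m\le n/q$ holds once $n$ exceeds a constant. For smaller $n$, or if the right side of \eqref{anchored} has zero integral, let $\phat$ be uniform on $I$.
\end{definition}

\begin{remark}
The factor $\hat r_m$ estimates $p_m(\theta)/p_m(\vth)$. It is proportional to the spline $\phat_m$, shifted vertically so that its value at $\vth$ is $1/\what_m(\vth)$. The idea is that \eqref{identity} cancels the bias of the increment $\phat_m(\theta)-\phat_m(\vth)$ across machines, so only the value at the anchor has to be undersmoothed. The cancellation uses the linearity of $Q$, which is why we use splines rather than logsplines. All four steps can be carried out after sampling has ended.
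\end{remark}

\section{Main results}\label{sec:main}

The upper bounds below hold for all $a,A>0$. For the lower bounds we assume $a\le\frac12$ and $A\ge A_0$, where $A_0$ depends only on $d$ and $q$.

\subsection{Error bounds on a compact parameter space}

\begin{theorem}\label{thm:compact}
Let $M\ge2$ and $n\ge1$.
\begin{itemize}
\item[(a)] Under (H0) and (H1), the anchored estimator satisfies $\EE\,\TV(\phat,p)\le C(\eps_1+\eps_2)$.
\item[(b)] Conversely, $\Risk_1(M,n)\ge c\min\{1,\eps_1+\eps_2\}$.
\end{itemize}
Consequently
\[
\Risk_1(M,n)\asymp
\begin{cases}
\sqrt M\,n^{-q/(2q+d)}, & M\le n^{2/(2q+d)},\\[2pt]
n^{-(q-1)/(2q+d)}, & n^{2/(2q+d)}\le M\le n^{2/d},\\[2pt]
\big(M^{d/2}n^{-q}\big)^{1/(2q+d)}, & n^{2/d}\le M\le n^{2q/d},\\[2pt]
1, & M\ge n^{2q/d},
\end{cases}
\]
and $\Risk_1(M,n)\to0$ if and only if $n/M^{d/(2q)}\to\infty$.
\end{theorem}

\begin{remark}
The rate on the plateau is the usual rate for estimating the gradient of one density from $n$ samples. The threshold $M^{d/(2q)}$ is the number of spline coefficients needed to approximate a $C^q$ function to within $M^{-1/2}$.
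\end{remark}

\subsection{Error bounds on an unbounded parameter space}

\begin{theorem}\label{thm:concave}
Fix $\gamma>0$, and let $M\to\infty$ with $n=M^{\gamma+o(1)}$. Put $\gamma_*=\max\{\frac12,\frac d{2q}\}$.
\begin{itemize}
\item[(a)] We have $\Risk_2(M,n)=M^{o(1)}\min\{1,\eps_1+\eps_2+\eps_3\}$.
\item[(b)] If $\gamma>\gamma_*$, then $\Risk_2(M,n)\to0$. If $\gamma<\gamma_*$, then $\liminf\Risk_2(M,n)>0$.
\end{itemize}
\end{theorem}

The upper bound is attained by a localized form of the anchored estimator, described in Section \ref{sec:upper}.

\begin{remark}[Scope]
As in \cite{KMC}, the samples are independent draws, and we do not treat autocorrelation. The estimator uses $q$, $a$ and $A$. Correct specification is essential, by Remark \ref{rem:arbitrary}. The machines use a flat prior. A prior $\pi$ that is bounded above and below can be multiplied into $\phat$ and $p$ at the end. By Lemma \ref{lem:elem}(a), this changes the error by a factor of at most $2\sup\pi/\inf\pi$.
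\end{remark}

\section{Proof of the error estimate theorems}\label{sec:proofs}

We write $\eps=\eps_1+\eps_2$, $\beps=\eps+\eps_3$ and $s=s(\theta)=\sqrt M|\theta-\theta_0|$. The quantities $\omega,f,\Xi$ of \eqref{local} are now functions of $x_m$, and $\EE_x$ denotes expectation given the data. Under (H1) we have $\omega=1$ and $\Xi\le C$. All $o(1)$ terms are uniform over the class of models.

\subsection{Bounds for the posteriors}

\begin{lemma}\label{lem:postB}
Assume (H1).
\begin{itemize}
\item[(a)] $\|p(\theta)\|_2\le CM^{d/2}e^{-cs^2}$ for all $\theta\in I$.
\item[(b)] For each $\delta>0$ there is $c_\delta>0$ such that $\PP(p(\theta)\ge c_\delta M^{d/2})\ge1-\delta$ whenever $s(\theta)\le\sqrt d$.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiating \eqref{identity} gives $\nabla K(\theta_0)=0$, so $|\nabla K(\theta)|\le C|\theta-\theta_0|$. Let $F=\sum_m\ell(\cdot;x_m)$. Let $\pi_\theta$ be the uniform law on the points of $I$ within $M^{-1/2}$ of $\theta$, and put $\pi=b\pi_{\theta_0}+(1-b)\pi_\theta$ with $0<b<1$. The density of $\pi$ is at most $CM^{d/2}$. By Jensen's inequality $\int_Ie^F\ge cM^{-d/2}\exp\int F\,d\pi$, and therefore
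\[
p(\theta)\le CM^{d/2}\exp\sum_mZ_m,\qquad Z_m=\ell(\theta;x_m)-\int\ell(u;x_m)\,d\pi(u).
\]
The $Z_m$ are independent, with
\[
|Z_m|\le \frac{C(1+bs)}{\sqrt M},\qquad \EE Z_m=\int K\,d\pi-K(\theta)\le\frac{-abs^2+C(1+s)}M,
\]
where $C$ does not depend on $b$. Hoeffding's lemma gives
\[
\EE\exp\Big(2\sum_m Z_m\Big)\le\exp\big(-2abs^2+Cb^2s^2+C(1+s)\big).
\]
Taking $b$ small proves (a).

By (a) and Markov's inequality, there is $R=R(\delta)$ such that the set $B=\{u\in I:s(u)\le R\}$ has $p$-mass at least $\frac12$ with probability at least $1-\delta/2$. On that event $1/p(\theta)\le2\int_Be^{F(u)-F(\theta)}du$. The summands of $F(u)-F(\theta)$ are bounded by $C_R/\sqrt M$ and have mean at most $K(\theta)\le C/M$. By Hoeffding's lemma, the integral has expectation at most $C_RM^{-d/2}$. Markov's inequality gives (b).
\end{proof}

Under (H2), identity \eqref{identity} has a second use. It limits how often the true parameter falls in the far tail of a subset posterior.

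\begin{lemma}\label{lem:postL}
Assume (H2).
\begin{itemize}
\item[(a)] $p\le CM^{d/2}$, and $\EE\int_{s(\theta)>R}p\le Ce^{-cR^2}$ for $R>0$. Also $\EE\exp|\theta_1^m-\theta_0|\le C$.
\item[(b)] The conclusion of Lemma \ref{lem:postB}(b) holds.
\item[(c)] If $\theta_0\in I$, then for each fixed $b>0$ we have $\EE\,\Xi^b\le C$ and $\EE\big[\Xi^b\min\{1/\omega,M^b\}\big]\le M^{o(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S_m=\nabla\ell(\theta_0;x_m)$. Since $\ell(\theta_0+u;x_m)-\ell(\theta_0;x_m)\ge u\cdot S_m-C|u|^2$, identity \eqref{identity} yields $\EE e^{u\cdot S_m}\le e^{C|u|^2}$. So $S_m$ and $M^{-1/2}\sum_m S_m$ are centered and sub-Gaussian. If $\hat\theta$ is the mode of $p$, the Hessian bounds give $s(\hat\theta)\le|M^{-1/2}\sum_m S_m|/a$ and
\[
cM^{d/2}e^{-CM|\theta-\hat\theta|^2}\le p(\theta)\le CM^{d/2}e^{-cM|\theta-\hat\theta|^2}.
\]
The same statements with $M=1$ apply to each $p_m$. This proves (a) and (b).

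For (c), note that $\Xi\le Ce^{C|S_m|}$, so all moments of $\Xi$ are bounded. Let $R=1+(\log M)^{2/3}$. The event $|S_m|>R$ contributes at most $CM^be^{-cR^2}\to0$ to the second expectation. On the event $|S_m|\le R$ we have $\Xi\le M^{o(1)}$ and $1/\omega\le\Xi/p_m(\theta_0)$. On this event $p_m$ also gives mass at least $\frac12$ to the ball $B$ of radius $CR$ about $\theta_0$. By \eqref{identity},
\[
\EE\,\frac{\one\{|S_m|\le R\}}{p_m(\theta_0)}\le2\int_B\EE\,\frac{p_m(u)}{p_m(\theta_0)}\,du\le CR^d .\qedhere
\]
\end{proof}

\subsection{Bounds for one factor and for the anchors}\label{sec:factor}

In this subsection we work in one of two cases.
\begin{itemize}
\item \emph{Case 1:} (H1) holds and $\eps$ is below a small constant.
\item \emph{Case 2:} (H2) holds, $\theta_0\in\frac12I$, $n=M^{\gamma+o(1)}$ with $\gamma>\gamma_*$, and $M$ is large. Then $\beps\le M^{-c}$.
\end{itemize}
By \eqref{eps2}, in both cases $n$ is large and $nh^d\ge1$.

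\begin{lemma}\label{lem:anchor}
Let $\vth\in I$ and $Y=\what_m(\vth)p_m(\vth)$. In Case 1,
\[
|\EE_xY-1|\le C\eps_2/\sqrt M,\qquad\EE_x(Y-1)^4\le C\eps_2^4 .
\]
In Case 2,
\[
|\EE_xY-1|\le\Xi^C\min\Big\{1,\frac{\beps}{\sqrt M\,\omega}\Big\},\qquad\EE_x(Y-1)^2\le\frac{\Xi^C\eps_2^2}{\omega},
\]
and $\EE\big[\Xi^b|\EE_xY-1|\big]\le M^{o(1)}\beps/\sqrt M$ for each fixed $b$.
\end{lemma}

\begin{proof}
In Case 1 we have $N_m=n$, so $k_m\asymp nh^d$. Apply Lemma \ref{lem:recip} and \eqref{eps2}.

In Case 2, $N_m$ is binomial with parameters $n,\omega$ and is independent of the third batch, given the data. Since $k_m\ge h^d(1+N_m)$, we have $\EE_xk_m^{-1}\le1/(nh^d\omega)=\eps_2^2/\omega$. When $n\omega\ge1$, all moments of $N_m/(n\omega)$ are bounded. Hence, for $j=1,2$,
\[
\EE_x\min\Big\{1,\frac{k_m}{n\omega}\Big\}^{jq/d}\le C\Big(h^{jq}+(n\omega)^{-\min\{1,\,jq/d\}}\Big)\le\frac{C(h^{jq}+1/n)}{\omega}.
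\]
The first inequality is trivial when $n\omega<1$, and the second uses $n^{-1/d}\le h$. Now $h^q+1/n\le\beps/\sqrt M$ and $h^{2q}+1/n\le2\eps_2^2$. The conditional bounds follow from Lemma \ref{lem:recip}, applied given $k_m$. The last assertion follows from Lemma \ref{lem:postL}(c).
\end{proof}

The next lemma is the main step. The relative error of one factor has size about $\eps/\sqrt M$, but its mean has size only about $\eps/M$.

\begin{lemma}\label{lem:factor}
Fix $\theta,\vth\in I$. Let $t=\sqrt M|\theta-\vth|$ and $\xi_m=\hat r_m(\theta,\vth)\,p_m(\vth)/p_m(\theta)-1$. In Case 1,
\[
\sqrt M\,\|\xi_m\|_4\le C\eps(1+t),\qquad M|\EE\xi_m|\le C\eps(1+t)(1+s).
\]
In Case 2 the same bounds hold with $\|\xi_m\|_2$ in place of $\|\xi_m\|_4$ and $M^{o(1)}\beps$ in place of $C\eps$.
\end{lemma}

\begin{proof}
We use $e$ and $\tau$ from Lemma \ref{lem:spline}, and note that $H^q\tau\le\eps_1(1+t)/\sqrt M$. By direct calculation,
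\[
\xi_m=(Y-1)\,\frac{f(\theta)-f(\vth)}{f(\theta)}+Y\,\frac{e(\theta)-e(\vth)}{\omega f(\theta)} .
\]
Given the data, $Y$ and $e$ are independent. In Case 1, Lemmas \ref{lem:spline}, \ref{lem:recip} and \ref{lem:anchor} give the bound on $\|\xi_m\|_4$. In Case 2 they give
\[
\EE_x\xi_m^2\le\frac{\Xi^C\eps^2(1+t)^2}{M\omega}.
\]
We also have $|\xi_m|\le\Xi^CM^C$, because $|\what_m|\le Cn$ and $|\phat_m|\le CH^{-d}$. So $1/\omega$ may be replaced by $\min\{1/\omega,M^C\}$, and Lemma \ref{lem:postL}(c) gives the bound on $\|\xi_m\|_2$.

For the mean, independence gives
\[
\EE_x\xi_m=(\EE_xY-1)\,\frac{Qf(\theta)-Qf(\vth)}{f(\theta)}+\zeta,\qquad
\zeta=\frac{(Qf-f)(\theta)-(Qf-f)(\vth)}{f(\theta)} .
\]
By \eqref{jackson}, the first fraction is at most $\Xi^Ct/\sqrt M$ in absolute value. By Lemma \ref{lem:anchor}, the first term therefore contributes at most $C\eps t/M$ to $|\EE\xi_m|$ in Case 1, and at most $M^{o(1)}\beps t/M$ in Case 2.

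Next, \eqref{identity} says that $\EE_\theta[f(u)/f(\theta)]=1$ for all $u\in I$. Since $Q$ is linear and $Q1=1$, Fubini's theorem gives $\EE_\theta\zeta=0$. The likelihood ratio of $\theta$ to $\theta_0$ is $f(\theta)/f(\theta_0)$, and $|\zeta|\le\Xi^CH^q\tau$ by \eqref{jackson}. Thus, in both cases,
\[
|\EE\zeta|=\Big|\EE\Big[\zeta\Big(1-\frac{f(\theta)}{f(\theta_0)}\Big)\Big]\Big|\le H^q\tau\,|\theta-\theta_0|\,\EE\,\Xi^C\le\frac{C\eps_1(1+t)s}{M}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pilot}
If $J_0$ is a sufficiently large constant, then in both cases $T_i=s(\vth_i)$ satisfies $\|T_i\|_r\le C$ for each fixed $r$ and $i=1,2$.
\end{lemma}

\begin{proof}
For $\theta,u\in I$ define
\[
g_\theta(u)=\EE\,\frac{f(u)}{f(\theta)}-1=\EE\Big[f(u)\Big(\frac1{f(\theta)}-\frac1{f(\theta_0)}\Big)\Big],\qquad G(\theta)=\int\phi\,g_\theta ,
\]
where the second equality is \eqref{identity}. Then $\|g_\theta\|_{C^2}\le C|\theta-\theta_0|$. Moreover $g_\theta(\theta)=0$, and $g_\theta(\theta_0)\ge K(\theta)\ge\frac a2|\theta-\theta_0|^2$. Under (H2) the last inequality holds because the score is centered. Hence $\Lip(g_\theta)\ge\frac a2|\theta-\theta_0|$.

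Let $Q_0$ be the operator $Q$ for the coarse partition. The B-spline coefficients of $Q_0g_\theta-\int_Ig_\theta$ are the entries of $G(\theta)$. By \eqref{jackson} with $i=2$,
\[
\Lip(g_\theta)\le CJ_0|G(\theta)|+CJ_0^{-1}|\theta-\theta_0| ,
\]
with $C$ independent of $J_0$. Fixing $J_0$ large, we obtain
\begin{equation}\label{Gbound}
c|\theta-\theta_0|\le|G(\theta)|\le C|\theta-\theta_0|,\qquad\theta\in I .
\end{equation}

Given the data, $\what_m(\theta)$ and $\hat\phi_m$ are independent. Their conditional $L^r$ norms are at most $\Xi^C\min\{1/\omega,n\}$ and $C(\omega+1/n)$, so $\|\what_m(\theta)\hat\phi_m\|_r\le C$. The conditional mean of this product is $(\EE_xY)\int\phi f/f(\theta)$, with $Y=\what_m(\theta)p_m(\theta)$. By Lemma \ref{lem:anchor}, its mean is within $C/\sqrt M$ of $G(\theta)$. The Marcinkiewicz--Zygmund inequality now shows that $Z(\theta)=\sqrt M|\hat G_i(\theta)-G(\theta)|$ satisfies $\|Z(\theta)\|_r\le C$.

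Choose $\theta_*\in\mathcal G$ with $s(\theta_*)\le\sqrt d$. From $|\hat G_i(\vth_i)|\le|\hat G_i(\theta_*)|$ and \eqref{Gbound} we get $cT_i\le Z(\vth_i)+Z(\theta_*)+C$. For large $R$ and any fixed $r>d$, Markov's inequality gives
\[
\PP(T_i>R)\le\PP\Big(Z(\theta_*)>\frac{cR}3\Big)+\sum_{\theta\in\mathcal G:\ s(\theta)>R}\PP\Big(Z(\theta)>\frac{c\,s(\theta)}3\Big)\le CR^{d-r}.
\]
Since $r$ is arbitrary, all moments of $T_i$ are bounded.
\end{proof}

\subsection{Proof of the upper bounds}\label{sec:upper}

Let $\Pi_1(\theta)=\prod_{m\in\mathcal M_1}(1+\xi_m)$ with anchor $\vth_2$, and let $\Pi_2(\theta)$ be the corresponding product over $\mathcal M_2$ with anchor $\vth_1$. The product in \eqref{anchored} is a positive multiple of $p\,\Pi_1\Pi_2$. Each anchor is independent of the data and samples of the group that uses it. So Lemmas \ref{lem:factor} and \ref{lem:elem}(b) apply to each $\Pi_i$ conditionally on its anchor. We combine the two groups through
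\begin{equation}\label{twogroups}
\Pi_1\Pi_2-1=(\Pi_1-1)(\Pi_2-1)+(\Pi_1-1)+(\Pi_2-1).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:compact}(a)]
Since $\TV\le1$, we may assume that we are in Case 1. Condition on $\vth_2$ and suppose that $\eps T_2\le1$. Since $t\le s+T_2$, we have $1+t\le(1+s)(1+T_2)$ and $\eps(1+t)\le2+\eps s$. By Lemmas \ref{lem:factor} and \ref{lem:elem}(b), the conditional $L^4$ norm of $\Pi_1(\theta)-1$ is at most
\[
C\eps(1+T_2)\,e^{C(s+\eps s^2)} .
\]
The symmetric bound holds for $\Pi_2$. Let $E=\{\eps T_1\le1,\ \eps T_2\le1\}$. Lemma \ref{lem:pilot} gives $\PP(E^c)\le C\eps$. Together with \eqref{twogroups} and H\"older's inequality, it also gives
\[
\big\|\one_E\big(\Pi_1(\theta)\Pi_2(\theta)-1\big)\big\|_2\le C\eps\,e^{C(s+\eps s^2)} .
\]
By Lemma \ref{lem:elem}(a), $\TV(\phat,p)\le\int p\,|\Pi_1\Pi_2-1|$. The Cauchy--Schwarz inequality and Lemma \ref{lem:postB}(a) now yield
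\[
\EE\,\TV(\phat,p)\le C\eps+C\eps\int_IM^{d/2}e^{-cs^2+Cs+C\eps s^2}\,d\theta .
\]
The integral is bounded by a constant when $\eps$ is small enough.
\end{proof}

\begin{proof}[\bf Proof of the upper bound in Theorem \ref{thm:concave}]
If $\gamma\le\gamma_*$, then $\beps\ge M^{-o(1)}$ and there is nothing to prove. Let $\gamma>\gamma_*$.

We first locate $\theta_0$ roughly. Let $z$ be a point of $\mathbb Z^d$ nearest to $M^{-1}\sum_m\theta_1^m$. By Lemma \ref{lem:postL}(a) and Chernoff's bound, there is a constant $C_1$ with $\PP(|z-\theta_0|>C_1)\le e^{-M}$. We apply the estimator below in the coordinates $(\theta-z)/(4C_1)$. Its risk is at most $e^{-M}$ plus the sum of the risks for the boundedly many deterministic lattice points $z$ within $C_1$ of $\theta_0$. The change of coordinates alters $a$ and $A$ only by constants. We may therefore assume that we are in Case 2.

Fix a small $\kappa>0$. Before normalizing, restrict \eqref{anchored} to the ball $B$ of radius $2M^{\kappa-1/2}$ about $\vth_1$. On the event $E=\{T_1,T_2\le M^\kappa\}$ we have
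\[
\{s\le M^\kappa\}\subset B\subset\{s\le3M^\kappa\}\subset I .
\]
By Lemmas \ref{lem:pilot} and \ref{lem:postL}(a), both $\PP(E^c)$ and $\EE\int_{s>M^\kappa}p$ decay faster than any power of $M$.

If $s\le3M^\kappa$ and the anchor satisfies $T_i\le M^\kappa$, Lemma \ref{lem:factor} gives
\[
M|\EE\xi_m|+\sqrt M\|\xi_m\|_2\le M^{2\kappa+o(1)}\beps .
\]
This is less than $1$ when $\kappa$ is small. Lemma \ref{lem:elem}(b) with $r=2$, \eqref{twogroups} and the Cauchy--Schwarz inequality give $\EE[\one_E|\Pi_1\Pi_2-1|]\le M^{2\kappa+o(1)}\beps$ at every such $\theta$. By Lemma \ref{lem:elem}(a),
\[
\TV(\phat,p)\le\int_{B^c}p+\int_Bp\,|\Pi_1\Pi_2-1| .
\]
Since $p\le CM^{d/2}$, the risk is at most $M^{(d+2)\kappa+o(1)}\beps$. As $\kappa$ is arbitrary, $\Risk_2\le M^{o(1)}\beps$.
\end{proof}

\subsection{Proof of the lower bounds}

All models in this subsection have $\theta_0=0$. We write $I_M=\frac12M^{-1/2}I$.

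\begin{lemma}\label{lem:coupling}
Let $\sigma$ be a measure-preserving involution of $I$ with $|\sigma\theta|\le3|\theta|$. Couple the experiments for two models satisfying (H0) and (H$i$). Let $p,p'$ be their full posteriors and $D=\log(p'/p)$. Let $E$ be an event on which their samples coincide. Suppose that a constant $c_1>0$ and a deterministic function $\Delta\ge0$ satisfy
\[
\PP\big(E\cap\{|D(\theta)-D(\sigma\theta)|\ge\Delta(\theta)\}\big)\ge c_1\qquad\text{for almost all }\theta\in I_M .
\]
Then $\Risk_i(M,n)\ge cM^{d/2}\int_{I_M}\min\{1,\Delta\}$, where $c$ depends also on $c_1$.
\end{lemma}

\begin{proof}
On $E$ any estimator takes the same value in both experiments, so $2\Risk_i\ge\EE[\one_E\TV(p,p')]$. Using $|e^y-1|\ge\frac12\min\{1,|y|\}$ and pairing $\theta$ with $\sigma\theta$, we get
\[
\TV(p,p')\ge\frac18\int_I\min\{p(\theta),p(\sigma\theta)\}\,\min\{1,|D(\theta)-D(\sigma\theta)|\}\,d\theta .
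\]
For $\theta\in I_M$, apply Lemma \ref{lem:postB}(b) or \ref{lem:postL}(b) at $\theta$ and at $\sigma\theta$, with $\delta=c_1/4$. With probability at least $c_1/2$, the event $E$ occurs and the integrand is at least $cM^{d/2}\min\{1,\Delta(\theta)\}$.
\end{proof}

We perturb a background model $L^0$. For (H1), let $L^0(\theta;x)=\prod_{j=1}^d(1+x^{(j)}\theta^{(j)})$ with respect to the uniform law on $\{\pm1\}^d$, where superscripts in parentheses denote coordinates. It has $K(\theta)\ge|\theta|^2/2$. For (H2), let $L^0(\theta;x)=\varphi(x-\theta)$, where $\varphi$ is the standard normal density on $\R^d$.

Fix a smooth function $0\le\chi\le1$ that is supported in the interior of $I$, even in $\theta^{(1)}$, and equal to $1$ on $\frac12I$. Put $\psi(\theta)=\theta^{(1)}\chi(\theta)$, and let $c_0$ be a small constant. Each model below adds finitely many discrete observations to $x$. Their reference measure is the uniform law unless stated otherwise. The likelihood is $L^0$ times at most two factors $1+g$, where $g$ is supported in $I$ and $\|g\|_{C^q}\le Cc_0$. For small $c_0$ the derivative conditions of (H1) or (H2) hold, and $p_m\le C$. For (H1), the marginal model for $x$ remains $L^0$, so the bound on $K$ persists.

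\begin{proposition}\label{prop:one}
$\Risk_i(M,n)\ge c\,\eps_1$ for $i=1,2$.
\end{proposition}

\begin{proof}
Let $J$ be the least odd integer with $J\ge n^{1/(2q+d)}$, and put $H=1/J$ and $\delta=c_0H^q$. Let $u_j$ be the centers of the $J^d$ cells and $\psi_j(\theta)=\psi((\theta-u_j)/H)$. Add a vector $y\in\{\pm1\}^{J^d}$ to the observation and set
\[
L(\theta;x,y)=L^0(\theta;x)\Big(1+\delta\sum_jy_j\psi_j(\theta)\Big).
\]
Then (H0) holds, and at $\theta_0=0$ the signs are uniform and independent of $x$.

Couple two copies of this one experiment so that they share all $x_m$ and all samples. Given these, let the sign vectors $y_m,y_m'$ be independent draws from their conditional law. By Lemma \ref{lem:elem}(c), flipping one sign $y_{mj}$ changes the law of the samples of machine $m$ by a Kullback--Leibler divergence of at most $Cn\delta^2H^d\le Cc_0^2$. By Pinsker's inequality, the Bayes error for guessing $y_{mj}$ from $x_m$ and the samples is at least $\frac14$. Since $2b(1-b)\ge\min\{b,1-b\}$ on $[0,1]$, it follows that $\PP(y_{mj}\ne y_{mj}')\ge\frac14$.

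The differences $y_{mj}'-y_{mj}$, $m\le M$, are independent, symmetric and bounded. By the Paley--Zygmund inequality, their sum $\Sigma_j$ satisfies $\PP(|\Sigma_j|\ge c\sqrt M)\ge c$. Let $\sigma$ reflect the first coordinate within each cell. On cell $j$,
\[
D(\theta)-D(\sigma\theta)=2\,\Sigma_j\operatorname{artanh}(\delta\psi_j(\theta)).
\]
So Lemma \ref{lem:coupling} applies with $\Delta=c\sqrt M\delta\sum_j|\psi_j|$. If $H\le\frac12M^{-1/2}$, whole cells fill at least a fraction $3^{-d}$ of $I_M$, and we obtain $\Risk_i\ge c\min\{1,\sqrt MH^q\}$. Otherwise $\sum_j|\psi_j(\theta)|=|\theta^{(1)}|/H$ on $\frac12I_M$, and we obtain $\Risk_i\ge cH^{q-1}$. Both bounds are at least $c\,\eps_1$.
\end{proof}

\begin{proposition}\label{prop:two}
$\Risk_i(M,n)\ge c\min\{1,\eps_2\}$ for $i=1,2$.
\end{proposition}

\begin{proof}
If $h<M^{-1/2}$, then $\eps_2\le\eps_1$ and Proposition \ref{prop:one} applies. Assume $h\ge M^{-1/2}$ and put $\delta=c_0\min\{h^q,M^{-1/2}\}$. Add one sign $v$ to the observation, and compare
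\[
L=L^0\cdot\big(1+vc_0\psi(\theta)\big),\qquad L'=L^0\cdot\big(1+vc_0\psi(\theta)+v\delta\chi(\theta/h)\big).
\]
Both satisfy (H0). By the chain rule and Lemma \ref{lem:elem}(c), the joint laws of data and samples have divergence at most $CM\delta^2+CMn\delta^2h^d\le Cc_0^2$. They can therefore be coupled to agree on an event $E$ of probability at least $\frac12$. On $E$, for $\theta\in I_M$,
\[
D(\theta)=\text{const}+\sum_m\log\frac{1+v_m(c_0\theta^{(1)}+\delta)}{1+v_mc_0\theta^{(1)}} .
\]
For either sign of $v_m$, the derivative of the $m$-th term in $\theta^{(1)}$ is at most $-c\delta$. Let $\sigma$ change the sign of $\theta^{(1)}$. Lemma \ref{lem:coupling} with $\Delta=cM\delta|\theta^{(1)}|$ gives $\Risk_i\ge c\sqrt M\delta$.
\end{proof}

The last construction has two models with the same likelihood function and different reference measures. The subsets whose posteriors rarely visit $I$ shift the full posterior in one model and not in the other. Moment matching hides this from their samples.

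\begin{proposition}\label{prop:three}
Let $n=M^{\gamma+o(1)}$, and let $\kappa>0$ satisfy $\gamma+\kappa<1$. For large $M$,
\[
\Risk_2(M,n)\ge c\min\{1,M^{1/2-\gamma-2\kappa}\}.
\]
\end{proposition}

\begin{proof}
\emph{The models.} Let $X$ be the unit ball centered at $(\sqrt{2(\gamma+\kappa)\log M},0,\dots,0)$, and put $W(\theta)=\int_X\varphi(x-\theta)\,dx$. Uniformly in $x\in X$ and $\theta\in I$, we have $\varphi(x-\theta)=M^{-\gamma-\kappa+o(1)}$, and the derivatives up to order $q$ obey the same upper bound. Hence $W(0)=M^{-\gamma-\kappa+o(1)}$ and $\|1/W\|_{C^q}\le M^{o(1)}/W(0)$.

Fix an integer $\nu>1/\kappa$. For $l=0,\dots,\nu$ let
\[
z^{l}=-1+\frac{2l}\nu,\qquad\lambda(z^l)=\frac{(-1)^l\binom\nu l}{2^{\nu+2}\,(1+c_0z^l)},
\]
so that $|\lambda|\le\frac12$. The average $\bar\lambda$ of these values is a positive constant. Indeed, it is a positive multiple of $(-1)^\nu$ times the $\nu$-th derivative of $1/(1+c_0z)$ at some point of $[-1,1]$. Put
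\[
\delta=\min\{c_0M^{-1/2},M^{-\gamma-2\kappa}\},\qquad g=\frac{c_0\delta\,\psi}{\bar\lambda\,W}.
\]
Then $\|g\|_{C^q}\le M^{o(1)}\delta/W(0)\to0$. Add signs $v,y$ and a value $z\in\{z^0,\dots,z^\nu\}$ to the observation, and set
\[
L(\theta;x,v,y,z)=\varphi(x-\theta)\,\big(1+vc_0\psi(\theta)\big)\Big(1+\one_X(x)\big(y\,g(\theta)+z\,c_0\chi(\theta)\big)\Big).
\]
The first model uses the product $\mu$ of Lebesgue measure and the uniform law of $(v,y,z)$. The second uses
\[
d\mu'=\big(1-\delta v+\one_X(x)\,y\,\lambda(z)\big)\,d\mu .
\]
Both satisfy (H0), because for every $\theta$
\[
\int L\,d\mu=1,\qquad\int L\,d\mu'=1-c_0\delta\psi(\theta)+\bar\lambda\,W(\theta)g(\theta)=1 .
\]
Note that $L(0;x,v,y,z)=\varphi(x)(1+\one_X(x)c_0z)$.

\emph{The samples.} Fix $x\in X$, $v$ and $y$, and write $p_z$ for the subset posterior as a function of $z\in[-1,1]$. The likelihood is affine in $z$, and its integral over $\theta$ is bounded above and below. The coefficient of $z$ has $L^1$ norm at most $b:=M^{-\gamma-\kappa+o(1)}$. Therefore $\|\partial_z^jp_z\|_{L^1}\le Cb^j$ for $1\le j\le\nu$. The Leibniz rule gives
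\begin{equation}\label{matching}
\Big\|\sum_{l=0}^\nu(-1)^l\binom\nu l\,p_{z^l}^{\otimes n}\Big\|_{L^1}\le C\sup_z\big\|\partial_z^\nu p_z^{\otimes n}\big\|_{L^1}\le C(nb)^\nu=o(1/M).
\end{equation}
Let $P,P'$ be the laws of $O_m=(x_m,v_m,\theta_1^m,\dots,\theta_n^m)$ in the two models. The difference $P'-(1-\delta v)P$ comes from the term $\one_Xy\lambda$ in $\mu'$. Since $(1+c_0z^l)\lambda(z^l)$ is proportional to $(-1)^l\binom\nu l$, this difference has total variation $o(1/M)$ by \eqref{matching}. Also, $(1-\delta v)P$ is a probability measure with divergence at most $\delta^2$ from $P$. Thus $\TV(P^{\otimes M},P'^{\otimes M})\le c_0+o(1)$. We can couple the experiments so that the event $E=\{O_m=O_m'\text{ for all }m\}$ has probability at least $\frac12$.

\emph{The full posteriors.} Let
\[
N=\sum_m\one_X(x_m),\qquad S=\sum_m\frac{\one_X(x_m)\,y_m}{1+c_0z_m},
\]
and let $S'$ be the corresponding sum in the second experiment. Then $\EE N=MW(0)$, $\EE S=0$ and $\EE S'=\bar\lambda MW(0)$. All three variances are at most $CMW(0)$, and $MW(0)\to\infty$. So, with probability tending to one,
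\begin{equation}\label{concentrate}
N\le2MW(0),\qquad S'-S\ge\tfrac12\bar\lambda MW(0).
\end{equation}
On $E$ the first two factors of each likelihood cancel in $p'/p$. On $I_M$ we have $\chi=1$, so for $x_m\in X$ the third factor is proportional to $1+y_mg(\theta)/(1+c_0z_m)$. Since $g(0)=0$, Taylor's formula gives, on $E$,
\[
D(\theta)=\text{const}+(S'-S)\,\frac{c_0\delta\,\theta^{(1)}}{\bar\lambda W(0)}+O\Big(\frac{N\|g\|_{C^2}}M\Big),\qquad\theta\in I_M .
\]
Let $\sigma$ change the sign of $\theta^{(1)}$. With probability at least $\frac14$, both $E$ and \eqref{concentrate} hold, and then
\[
|D(\theta)-D(\sigma\theta)|\ge c_0M\delta|\theta^{(1)}|-M^{o(1)}\delta .
\]
This is at least $c\sqrt M\delta$ on the half of $I_M$ where $|\theta^{(1)}|\ge\frac18M^{-1/2}$. Lemma \ref{lem:coupling} gives $\Risk_2\ge c\sqrt M\delta$.
\end{proof}

\begin{proof}[\bf Completion of the proofs of Theorems \ref{thm:compact} and \ref{thm:concave}]
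Propositions \ref{prop:one} and \ref{prop:two} prove Theorem \ref{thm:compact}(b), and the four regimes follow by comparing $\eps_1$ with $\eps_2$. They also give $\Risk_2\ge c\min\{1,\eps\}$. If $\gamma<1$, Proposition \ref{prop:three} with $\kappa$ arbitrarily small gives $\Risk_2\ge M^{-o(1)}\min\{1,\eps_3\}$. If $\gamma\ge1$, then $\eps_3\le M^{o(1)}n^{-1/2}\le M^{o(1)}\eps_2$. Together with the upper bound, this proves Theorem \ref{thm:concave}(a) and the first assertion of (b). The second assertion follows from Proposition \ref{prop:two} when $\gamma<d/(2q)$, and from Proposition \ref{prop:three} with $\gamma+2\kappa<\frac12$ when $\gamma<\frac12$.
\end{proof}

\begin{remark}[Arbitrary factors]\label{rem:arbitrary}
Theorem \ref{thm:compact}(a) fails without the normalization in (H0). Suppose that $n\le M^{(d+2)/(2q-2)}$, so that $h\ge M^{-1/2}$ and $\sqrt Mh^{q-1}\ge1$. Compare the subset posteriors $p_m$ of $L^0$ with the equally smooth densities
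\[
p_m'\propto p_m\cdot\big(1+c_0h^q\psi(\theta/h)\big).
\]
The divergence between the two laws of the samples, given the data, is at most $Cc_0^2$. On $I_M$ we have $D=\text{const}+M\log(1+c_0h^{q-1}\theta^{(1)})$. The proof of Lemma \ref{lem:coupling} uses the hypotheses only for the first model. It shows that every estimator has error at least $c$ in one of the two situations. The exponent $(d+2)/(2q-2)$ is strictly larger than $d/(2q)$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{One parameter and cubic splines}

Take $d=1$ and $q=4$, as in the flight data experiment of \cite{KMC}. Theorem \ref{thm:compact} gives the following orders.
\[
\begin{array}{c|cccc}
\text{number of machines} & M\le n^{2/9} & n^{2/9}\le M\le n^2 & n^2\le M\le n^8 & M\ge n^8\\[2pt]\hline
\rule{0pt}{13pt}\Risk_1(M,n) & M^{1/2}n^{-4/9} & n^{-1/3} & M^{1/18}n^{-4/9} & 1
\end{array}
\]
Each spline $\phat_m$ keeps about $n^{1/9}$ knots, the number recommended in \cite{KMC}, however large $M$ is. Under (H2), up to subpolynomial factors, the plateau $n^{-1/3}$ extends from $M=n^{2/9}$ to $M=n^{4/3}$. From there to $M=n^2$ the error is $\sqrt M/n$.

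\subsection{Logistic regression with small subsets}

Let $\theta\in I$, and let the covariates be independent draws from a bounded law with a nonsingular second moment matrix. If each machine holds a fixed number of records, even one, then (H0) and (H1) hold for every $q$. The subset posteriors are not close to Gaussian, and their coordinates are in general dependent. Taking $q$ large, we see that for any $\gamma>0$, $M^\gamma$ samples per machine suffice to recover the joint posterior.

\subsection{Normal and log-concave models with subsets of any size}

Suppose that the model for one observation satisfies (H2), as the normal location model does. Let each subset contain $N$ independent observations. In the coordinate $\sqrt N\theta$, the $j$-th derivatives of the subset log-likelihood are bounded by $AN^{1-j/2}\le A$ for $2\le j\le q$, and the concavity constant is unchanged. So the upper bound of Theorem \ref{thm:concave} holds uniformly in $N$.

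In the normal model with $n=M^\gamma$ and $\gamma<1$, an expected number $M^{1-\gamma+o(1)}$ of the machines have no sample within one subset standard deviation of $\theta_0$. When $q\ge d$, the full posterior is nevertheless recovered for every $\gamma>\frac12$, by a procedure that makes no use of normality. Proposition \ref{prop:three} shows that no procedure valid on the whole class (H2) can do this for any $\gamma<\frac12$.

\section{Appendix}

\begin{lemma}\label{lem:elem}\
\begin{itemize}
\item[(a)] Let $p$ be a density, let $g\ge0$ be integrable, and let $\phat=g/\int g$, with $\phat$ an arbitrary density if $\int g=0$. Then $\TV(\phat,p)\le\int|g-p|$.
\item[(b)] Let $r\in\{2,4\}$, and let $\xi_1,\dots,\xi_{M'}$, $M'\le M$, be independent and identically distributed. Put $b_1=M|\EE\xi_1|$ and $b_2=\sqrt M\|\xi_1\|_r$. Then
\[
\Big\|\prod_m(1+\xi_m)-1\Big\|_r\le C(b_1+b_2)\,e^{C(b_1+b_2^2)} .
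\]
\item[(c)] If $p'\propto pe^g$ with $|g|\le1$, then $\int p\log(p/p')\le\int pg^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The case $\int g=0$ is trivial. Otherwise $\int|\phat-g|=|1-\int g|\le\int|g-p|$, and the triangle inequality applies.

(b) Expanding the power gives $\EE(1+\xi_1)^r\le\exp(r|\EE\xi_1|+8\|\xi_1\|_r^2)$. So the partial products $P_m=\prod_{j<m}(1+\xi_j)$ satisfy $\|P_m\|_r\le e^{C(b_1+b_2^2)}$. Write
\[
\prod_m(1+\xi_m)-1=\EE\xi_1\sum_mP_m+\sum_mP_m(\xi_m-\EE\xi_1).
\]
Bound the first sum by the triangle inequality. The second is a sum of martingale differences $d_m$, and Burkholder's inequality gives $\|\sum_md_m\|_r\le C(\sum_m\|d_m\|_r^2)^{1/2}$.

(c) The left side equals $\log\int pe^g-\int pg$, which is at most $\int p\,(e^g-1-g)\le\int pg^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDH} R.~Bardenet, A.~Doucet and C.~Holmes. On Markov chain Monte Carlo methods for tall data. arXiv:1505.02827.

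\bibitem{BSY} T.~B.~Berrett, R.~J.~Samworth and M.~Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.} 47 (2019), 288--318.

\bibitem{deBoor} C.~de~Boor. \emph{A Practical Guide to Splines}, revised edition. Springer, 2001.

\bibitem{CaiLow} T.~T.~Cai and M.~G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011), 1012--1041.

\bibitem{PMC} P.~Carlotti, S.~Liu and Y.~Yao. Product Monte Carlo: expectation under a product of densities. arXiv:2610.12702.

\bibitem{CR} D.~G.~Chapman and H.~Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22 (1951), 581--586.

\bibitem{Fusion} H.~Dai, M.~Pollock and G.~O.~Roberts. Bayesian fusion: scalable unification of distributed statistical analyses. \emph{J. R. Stat. Soc. B} 85 (2023), 84--107.

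\bibitem{IH} I.~A.~Ibragimov and R.~Z.~Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{KMC} K.~Kotsiopoulos, A.~Miroshnikov and E.~Conlon. Asymptotic properties and approximation of Bayesian logspline density estimators for communication-free parallel computing methods. arXiv:1710.09071.

\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999), 221--253.

\bibitem{McLS} D.~L.~McLeish and C.~G.~Small. A projected likelihood function for semiparametric models. \emph{Biometrika} 79 (1992), 93--102.

\bibitem{MS} A.~Miroshnikov and E.~Savelev. Asymptotic properties of parallel Bayesian kernel density estimators. arXiv:1611.02874.

\bibitem{NWX} W.~Neiswanger, C.~Wang and E.~Xing. Asymptotically exact, embarrassingly parallel MCMC. arXiv:1311.4780.

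\bibitem{Schick} A.~Schick. On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14 (1986), 1139--1151.

\bibitem{Scott} S.~L.~Scott, A.~W.~Blocker, F.~V.~Bonassi, H.~A.~Chipman, E.~I.~George and R.~E.~McCulloch. Bayes and big data: the consensus Monte Carlo algorithm. \emph{Int. J. Manag. Sci. Eng. Manag.} 11 (2016), 78--88.

\bibitem{deSouza} D.~A.~de~Souza, D.~Mesquita, S.~Kaski and L.~Acerbi. Parallel MCMC without embarrassing failures. arXiv:2202.11154.

\bibitem{Stone} C.~J.~Stone. Large-sample inference for log-spline models. \emph{Ann. Statist.} 18 (1990), 717--741.

\bibitem{Tsybakov} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{PART} X.~Wang, F.~Guo, K.~A.~Heller and D.~B.~Dunson. Parallelizing MCMC with random partition trees. arXiv:1506.03164.

\end{thebibliography}

\end{document}
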